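\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}
\begin{frontmatter}

\title{Exponential tracking of spring-coupled Euler-Lagrange networks from a single power balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we simplify the proof of the exponential tracking theorem of
\cite{RSJ} for networks of Euler-Lagrange (EL) systems coupled by artificial
springs. As in that work, the agents are fully actuated, know their models and
the reference, and have uniformly bounded and uniformly positive definite
inertia, and the springs are linear. We observe that the tracking error of an
agent obeys the spring equation, so it can be treated as one more edge, attached
to the reference. The theorem then follows from one power balance. The energy is
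that of the original proof, which was already short; the saving lies in how this
energy is obtained and estimated. The resulting rate is never below the original
one. In an example it is exact and exceeds the original rate by an arbitrarily
large factor.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Teams of manipulators or vehicles often have to follow a common trajectory while
reacting to their neighbors. Their usual model is a network of Euler-Lagrange
(EL) systems, and a basic question about a distributed controller for such a
network is how fast the tracking errors decay.

For a single EL system, the standard tool is the sliding variable of
\cite{slotineli}. Multiplying the closed-loop equation by this variable turns
the inertial and Coriolis terms into the derivative of a kinetic energy.
Exponential stability of controllers of this type was established by
\cite{spong1990} and \cite{sadegh}. The version used below, which also feeds
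back the position error, is the backstepping controller of \cite{fossen}.

For networks, \cite{Arcak} developed a design method in which passive systems on
the nodes and edges of a graph are interconnected through its incidence matrix.
\cite{Chung} obtained exponential tracking and synchronization of EL networks by
contraction analysis. \cite{RSJ} placed a dissipative artificial spring on every
edge, and their main result (Proposition~1 there) states that the network is
exponentially stable with an explicit rate. Their proof, the only one of this
result that we know, uses a Lyapunov function with three blocks: position
errors, sliding variables and springs. Dissipative edge dynamics also appear in
the recent work of \cite{yue}, on local formation control of single integrators.

In the present paper, we note that position errors and springs need not be
distinguished. Once they are merged, the closed loop consists of an equation of
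motion and a spring equation. Multiplying the first by the sliding variable and
substituting the second produces the energy together with its dissipation. This
replaces three separate derivatives and two cancellations by one substitution.
The simplification is modest, and we claim no new Lyapunov function or stability
principle.

The ingredients are known. The reference is regarded as an extra node, as is
customary in consensus theory \citep{ren}, and the outcome is a mass-spring
system on a graph with a boundary vertex, as in \cite{vdsm}. Measuring the
dissipation against the energy itself is standard in contraction analysis
\citep{lohmiller} and in exponential dissipativity \citep{chellaboina}; for a
single mechanical system it is done in \cite{RSJ17}. No result of these papers
is needed in the proof.

Section~2 fixes the model and the controller. Section~3 merges the position
errors with the springs and proves the theorem. Section~4 obtains the
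backstepping synchronization result of \cite{RSJ} from the same identity, and
Section~5 compares the rates on an example.

\section{Networked Euler-Lagrange preliminaries}

\subsection{Graph notation}

Take any graph with $N$ nodes and $E$ edges, and orient the edges arbitrarily.
Its incidence matrix $B\in\mathbb{R}^{N\times E}$ has entry $b_{ik}=1$ if node
$i$ is the head of edge $k$, $b_{ik}=-1$ if it is the tail, and $b_{ik}=0$
otherwise. We write $\mathcal{B}=B\otimes I_n$, and $\mathbf{1}\in\mathbb{R}^N$
for the vector of ones. The norm $\|\cdot\|$ is Euclidean, and inequalities
between symmetric matrices are inequalities of quadratic forms.

\subsection{Dynamics of the agents}

Agent $i$ has coordinates $q_i\in\mathbb{R}^n$. With all positions stacked in
$q$, the network obeys
\begin{equation}
\dot q=v,\qquad M(q)\dot v+C(q,v)v+g(q)=\tau,
\label{eq:EL}
\end{equation}
where $M$, $C$, $g$ are smooth and $M$, $C$ are block diagonal. The inertia
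matrix is symmetric, and for some constants $\underline m,\overline m>0$ and all
$q$,
\begin{equation}
\underline m\,I\le M(q)\le\overline m\,I .
\label{eq:bounds}
\end{equation}
These bounds are implicit in \cite{RSJ}, where the extreme eigenvalues of $M(q)$
are used as constants; see also Remark~\ref{rem:bounds}.

The Coriolis matrix is given by the Christoffel symbols,
\[
C_{ab}=\tfrac12\sum_c\big(\partial_cM_{ab}+\partial_bM_{ac}-\partial_aM_{bc}\big)v_c .
\]
The last two terms cancel in $C_{ab}+C_{ba}$, so $C+C^\top=\dot M$. Hence every
differentiable signal $s$ satisfies
\begin{equation}
s^\top(M\dot s+Cs)=\tfrac12\tfrac{d}{dt}\big(s^\top Ms\big).
\label{eq:kinetic}
\end{equation}
Any other smooth choice of $C$ with $C+C^\top=\dot M$ serves equally well.

\subsection{The node \& edge tracking controller}

Let $q_d(t)\in\mathbb{R}^n$ be a smooth reference. Let $\Pi$ and $K$ (one block
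per node) and $K_\zeta$ (one block per edge) be constant, symmetric, positive
definite, block diagonal matrices. Define\footnote{Theorem~1 of \cite{RSJ}
prints $\dot q_i$ for $\dot q_d$ in the reference velocity. We use the
definition required by the closed-loop equations (22) of that paper.}
\[
\tilde q=q-\mathbf{1}\otimes q_d,\quad
v_r=\mathbf{1}\otimes\dot q_d-\Pi\tilde q,\quad s=v-v_r .
\]
The springs have state $\zeta\in\mathbb{R}^{En}$ and constant rest position
$\zeta_d$, and we put $z=\zeta-\zeta_d$. The controller of \cite{RSJ} is
\begin{equation}
\begin{split}
\tau&=M\dot v_r+Cv_r+g-Ks-\Pi\tilde q-\mathcal{B}K_\zeta z,\\
\dot\zeta&=\mathcal{B}^\top s-K_\zeta z .
\end{split}
\label{eq:controller}
\end{equation}

\section{Node \& edge dynamics as one spring system}

\subsection{Tracking errors as springs}

The definition of $s$ and the second line of \eqref{eq:controller} read
\[
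\dot{\tilde q}+\Pi\tilde q=s,\qquad \dot z+K_\zeta z=\mathcal{B}^\top s .
\]
Both describe a spring in series with a unit damper, that is, a Maxwell element.
The forces $\Pi\tilde q$ and $K_\zeta z$ also enter $\tau$ in the same way. So
$\tilde q_i$ is the state of a spring on an additional edge, from the reference
to agent $i$. Accordingly, set
\[
w=\begin{bmatrix}\tilde q\\ z\end{bmatrix},\qquad
\Lambda=\begin{bmatrix}\Pi&0\\0&K_\zeta\end{bmatrix},\qquad
D=\begin{bmatrix}I&\mathcal{B}\end{bmatrix}.
\]
Here $D$ is the incidence operator of the enlarged graph, without the rows of
the reference node. The closed loop \eqref{eq:EL}, \eqref{eq:controller} is
\begin{align}
M\dot s+Cs+Ks&=-D\Lambda w,\label{eq:motion}\\
D^\top s&=\dot w+\Lambda w.\label{eq:spring}
\end{align}

\subsection{Stability analysis}

Write $x=(s,w)$ and
\begin{equation}
\begin{split}
k_1&=\min\{\underline m,\ \lambda_{\min}(\Lambda)\},\\
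k_2&=\max\{\overline m,\ \lambda_{\max}(\Lambda)\},\\
k_3&=\min\{\lambda_{\min}(K),\ \lambda_{\min}(\Lambda^2)\},\\
\alpha&=\min\{\lambda_{\min}(K)/\overline m,\ \lambda_{\min}(\Lambda)\}.
\end{split}
\label{eq:constants}
\end{equation}
Since $\Lambda=\mathrm{diag}(\Pi,K_\zeta)$, the constants $k_1,k_2,k_3$ are
those of \cite{RSJ}, whose rate is $\beta=k_3/k_2$.

\begin{proposition}\label{prop:main}
Consider the network \eqref{eq:EL} with the inertia bounds \eqref{eq:bounds}, on
any graph, in closed loop with \eqref{eq:controller}. Every solution starting at
time $t_0$ exists for all $t\ge t_0$ and satisfies
\begin{equation}
\|x(t)\|\le\sqrt{k_2/k_1}\;e^{-\alpha(t-t_0)}\,\|x(t_0)\| .
\label{eq:estimate}
\end{equation}
Moreover $\alpha\ge\beta$. In particular, $(\tilde q,s,\zeta)=(0,0,\zeta_d)$ is
globally uniformly exponentially stable with rate $\beta=k_3/k_2$.
\end{proposition}

\begin{pf}
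Multiply \eqref{eq:motion} by $s^\top$, using \eqref{eq:kinetic} on the left and
\eqref{eq:spring} on the right:
\begin{equation}
\tfrac12\tfrac{d}{dt}\big(s^\top Ms\big)+s^\top Ks=-(\dot w+\Lambda w)^\top\Lambda w .
\label{eq:balance}
\end{equation}
Since $K\ge\alpha M$ and $\Lambda^2\ge\alpha\Lambda$, this says that
$V=s^\top Ms+w^\top\Lambda w$ satisfies
\[
\tfrac12\dot V=-s^\top Ks-w^\top\Lambda^2w\le-\alpha V .
\]
Thus $e^{2\alpha t}V$ is nonincreasing, and $k_1\|x\|^2\le V\le k_2\|x\|^2$
gives \eqref{eq:estimate}. This bounds $(q,v,\zeta)$ on bounded time intervals,
so no solution escapes in finite time. Finally, $\beta\le\alpha$ because
$k_3/k_2$ is at most $\lambda_{\min}(K)/\overline m$ and at most
$\lambda_{\min}(\Lambda)^2/\lambda_{\max}(\Lambda)\le\lambda_{\min}(\Lambda)$.
\hfill$\blacksquare$
\end{pf}

The velocity error $\dot{\tilde q}=s-\Pi\tilde q$ decays at the same rate.

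\begin{remark}
The function $S=V/2$ is the Lyapunov function of \cite{RSJ}. There it is
proposed as a candidate and differentiated along three equations, and the
decrease is estimated by passing through $\|x\|^2$. Here it is read off from
\eqref{eq:balance}, and the Euclidean norm enters only after integration. This
is why $\lambda_{\max}(\Lambda)$ is absent from $\alpha$. Note also that
\eqref{eq:estimate} gives the rate for the state. The final inequality in
\cite{RSJ} gives the rate $\beta$ for $S$, hence $\beta/2$ for the state,
although restoring a factor $1/2$ in the bounds (24) there also yields $\beta$.
\end{remark}

\begin{remark}\label{rem:bounds}
The balance \eqref{eq:balance} does not use \eqref{eq:bounds}, and the rest of
the proof uses it only along the solution. Suppose that $M(q)$ is merely
positive definite and that $q_d$ is bounded. Then $\dot V\le0$ keeps $q$ in a
compact set, and \eqref{eq:estimate} holds with the bounds of $M$ on that set.
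The constants may then depend on the initial energy.
\end{remark}

\section{Backstepping synchronized tracking}

The proof used nothing about $D$, and about $K$ and $\Lambda$ only that they are
constant, symmetric and positive definite. It therefore also gives
Proposition~2 of \cite{RSJ}, which has a separate proof there.

\begin{corollary}
Consider \eqref{eq:EL} with the bounds \eqref{eq:bounds}, on any graph. Let
$\Pi_0\in\mathbb{R}^{N\times N}$ and $\Delta\in\mathbb{R}^{E\times E}$ be
diagonal and positive definite, let $K=K^\top>0$, and now put
\begin{gather*}
\Lambda=(\Pi_0+B\Delta B^\top)\otimes I_n,\\
v_r=\mathbf{1}\otimes\dot q_d-\Lambda\tilde q,\qquad s=v-v_r,\\
\tau=M\dot v_r+Cv_r+g-Ks-\Lambda\tilde q+u .
\end{gather*}
Then the closed loop is strictly passive from $u$ to $s$, with storage function
$\frac12(s^\top Ms+\tilde q^\top\Lambda\tilde q)$. For $u=0$, the state
$x=(s,\tilde q)$ satisfies \eqref{eq:estimate} with the constants
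\eqref{eq:constants}, and $\alpha\ge k_3/k_2$.
\end{corollary}

\begin{pf}
The closed loop is \eqref{eq:motion}--\eqref{eq:spring} with $w=\tilde q$ and
$D=I$, and with $u$ added to the right side of \eqref{eq:motion}. This adds
$s^\top u$ to the right side of \eqref{eq:balance}, so
$\frac12\dot V\le-\alpha V+s^\top u$. For $u=0$ the proof of
Proposition~\ref{prop:main} applies unchanged. \hfill$\blacksquare$
\end{pf}

\section{Example}

Apply the controller \eqref{eq:controller} to unit masses ($M=I$, $C=0$) on any
graph with at least one edge. Take $\Pi=K=I$ and $K_\zeta=\kappa I$ with
$\kappa\ge1$. Then $\beta=1/\kappa$, whereas $\alpha=1$.

Since $B^\top\mathbf{1}=0$, for every $a\in\mathbb{R}^n$ the functions
\[
\tilde q=e^{-t}\cos t\,(\mathbf{1}\otimes a),\quad
s=-e^{-t}\sin t\,(\mathbf{1}\otimes a),\quad z=0
\]
solve \eqref{eq:motion}--\eqref{eq:spring}, and they satisfy
$\|x(t)\|=e^{-t}\|x(0)\|$. Hence $\alpha$ is the best possible rate for these
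networks, while $\alpha/\beta=\kappa$ is arbitrarily large.

\section{Conclusions}

In the controller of \cite{RSJ}, the position errors are springs of the same
kind as those on the edges. After merging the two, exponential tracking for
linear springs and uniformly bounded, uniformly positive definite inertia is a
consequence of the single balance \eqref{eq:balance}. The rate so obtained does
not depend on the graph and does not deteriorate when the springs are stiffened.

\begin{thebibliography}{13}

\bibitem[{Arcak(2007)}]{Arcak}
Arcak, M. (2007).
\newblock Passivity as a design tool for group coordination.
\newblock \emph{IEEE Transactions on Automatic Control}, 52(8), 1380--1390.

\bibitem[{Chellaboina and Haddad(2003)}]{chellaboina}
Chellaboina, V. and Haddad, W.M. (2003).
\newblock Exponentially dissipative nonlinear dynamical systems: a nonlinear
extension of strict positive realness.
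\newblock \emph{Mathematical Problems in Engineering}, 2003(1), 25--45.

\bibitem[{Chung and Slotine(2009)}]{Chung}
Chung, S.J. and Slotine, J.J.E. (2009).
\newblock Cooperative robot control and concurrent synchronization of
Lagrangian systems.
\newblock \emph{IEEE Transactions on Robotics}, 25(3), 686--700.

\bibitem[{Fossen and Berge(1997)}]{fossen}
Fossen, T.I. and Berge, S.P. (1997).
\newblock Nonlinear vectorial backstepping design for global exponential
tracking of marine vessels in the presence of actuator dynamics.
\newblock In \emph{Proc. 36th IEEE Conference on Decision and Control},
4237--4242.

\bibitem[{Lohmiller and Slotine(1998)}]{lohmiller}
Lohmiller, W. and Slotine, J.J.E. (1998).
\newblock On contraction analysis for non-linear systems.
\newblock \emph{Automatica}, 34(6), 683--696.

\bibitem[{Ren(2007)}]{ren}
Ren, W. (2007).
\newblock Multi-vehicle consensus with a time-varying reference state.
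\newblock \emph{Systems \& Control Letters}, 56, 474--483.

\bibitem[{Reyes-B\'aez et~al.(2017)Reyes-B\'aez, van~der Schaft, and
Jayawardhana}]{RSJ17}
Reyes-B\'aez, R., van~der Schaft, A., and Jayawardhana, B. (2017).
\newblock Tracking control of fully-actuated port-Hamiltonian mechanical systems
via sliding manifolds and contraction analysis.
\newblock In \emph{Proc. 20th IFAC World Congress}. arXiv:1611.07302.

\bibitem[{Reyes-B\'aez et~al.(2018)Reyes-B\'aez, van~der Schaft, and
Jayawardhana}]{RSJ}
Reyes-B\'aez, R., van~der Schaft, A., and Jayawardhana, B. (2018).
\newblock Passivity based distributed tracking control of networked
Euler-Lagrange systems.
\newblock arXiv:1805.05873.

\bibitem[{Sadegh and Horowitz(1990)}]{sadegh}
Sadegh, N. and Horowitz, R. (1990).
\newblock Stability and robustness analysis of a class of adaptive controllers
for robotic manipulators.
\newblock \emph{International Journal of Robotics Research}, 9(3), 74--92.

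\bibitem[{Slotine and Li(1987)}]{slotineli}
Slotine, J.J.E. and Li, W. (1987).
\newblock On the adaptive control of robot manipulators.
\newblock \emph{International Journal of Robotics Research}, 6(3), 49--59.

\bibitem[{Spong et~al.(1990)Spong, Ortega, and Kelly}]{spong1990}
Spong, M., Ortega, R., and Kelly, R. (1990).
\newblock Comments on ``Adaptive manipulator control: a case study''.
\newblock \emph{IEEE Transactions on Automatic Control}, 35(6), 761--762.

\bibitem[{van~der Schaft and Maschke(2013)}]{vdsm}
van~der Schaft, A. and Maschke, B. (2013).
\newblock Port-Hamiltonian systems on graphs.
\newblock \emph{SIAM Journal on Control and Optimization}, 51(2), 906--937.

\bibitem[{Yue and Zelazo(2026)}]{yue}
Yue, F.Y. and Zelazo, D. (2026).
\newblock Transversal passivity and equilibrium forces in formation control.
\newblock arXiv:2611.15690.

\end{thebibliography}

\end{document}
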